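# Superlinear identification bounds for graph paintboxes

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Many networks, such as records of messages or transactions, are observed one interaction at a time. Edge-exchangeable graphs [1–3] model these data by assuming that the order of the interactions carries no information. Cai, Campbell, and Broderick [4] showed that every such graph sequence is generated by a *graph paintbox* (see also [2, 5]), an analog of Kingman's paintbox for partitions [6].

This representation uses the distribution of the whole infinite sequence. For partitions, a short initial segment is enough when the paintbox is finite. A Kingman paintbox made of $m$ intervals is determined, among all exchangeable partitions, by the distribution of the first $2m$ draws, which gives the mean and variance of each elementary symmetric function of the interval lengths. A finite graph paintbox also cuts $(0,1)$ into $m$ *cells*, one for each pair of vertices that can interact. It is natural to ask whether the first $O(m)$ edges determine it.

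For vertex-exchangeable graphs, questions of this kind are studied under the name of finite forcibility [7]. For edge-exchangeable graphs, they concern the degrees of polynomial invariants of weighted graphs [8]. Göbel's degree bound for permutation groups [9] implies that $O(m^2)$ edges suffice. Recently, Hordan, Derksen, Petrache, and Dym [10] proved a quadratic lower bound and a cubic upper bound, in the number $k$ of vertices, on the degree needed to separate weighted graphs. Their lower bound has the same order as the number $\binom k2$ of weights, and we know of no earlier bound that is superlinear in the number of cells.

In this paper, we show that $O(m)$ edges do not suffice, even when each vertex lies in at most three cells. More precisely, consider nonrandom, dust-free paintboxes with at most $m$ cells, in which each vertex lies in at most $\Delta$ cells. For $3\le\Delta\le\log m$, we prove that the worst-case number of edges needed is
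$$\Theta\!\left(\frac{\Delta}{\log\Delta}\,m\log m\right),$$
with absolute constants. This is $\Theta(m\log m)$ for each fixed $\Delta\ge3$, and it reaches order $m\log^2m/\log\log m$ at the top of the range. The lower bound is attained by a pair of nonrandom paintboxes, while the upper bound excludes every other edge-exchangeable graph, including those with random or infinite paintboxes. In contrast, we show that a graph frequency model with $k\ge6$ distinct positive weights, which has $\binom k2$ cells, needs exactly $k$ edges.

The lower bound combines the parity gadgets of Cai, Fürer, and Immerman [11] with the preimage tree of an iterated polynomial, whose branching is governed by the orbits of its critical points (see, e.g., [12]). The upper bound combines an interpolation lemma with the group theory developed by Luks [13] and by Grohe, Neuen, and Schweitzer [14] for isomorphism testing. All logarithms are to base 2.

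## 2 Edge exchangeability and finite paintboxes

As in [4], the graph $G_n$ has edges labeled $1,\dots,n$, each joining two distinct unlabeled vertices. It is recorded as a *vertex allocation*, the multiset of the sets of edge labels at each vertex. A growing sequence $(G_n)_n$ is *edge-exchangeable* if the distribution of each $G_n$ is invariant under permutations of the edge labels. By [4, Theorem 3.2], whose proof is in [5], the edges of such a sequence are i.i.d. given a random paintbox. Each endpoint is either one of countably many regular vertices or a dust vertex that is never used again.

**Definition 2.1.** A *finite paintbox* on $[k]=\{1,\dots,k\}$ is a nonrandom probability vector $p$ indexed by the two-element subsets of $[k]$. It generates $(G_n)_n$ by drawing edges i.i.d. from $p$ and forgetting the vertex labels. Its *cells* are the pairs $e$ with $p_e>0$. Its *support* is the simple graph formed by the cells, and its *degree* is the maximum degree of the support. Two paintboxes on $[k]$ are *isomorphic* if they differ by a permutation of $[k]$.

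**Definition 2.2.** The *identification number* $N(p)$ is the least $n$ with the following property: if an edge-exchangeable sequence gives $G_n$ the same distribution as $p$ does, then it gives the whole sequence the same distribution as $p$ does.

Note that $N(p)$ concerns exact distributions, rather than estimation from a sample. We study it through *invariants*, the real polynomials in $(x_e)_{e\in\binom{[k]}2}$ that are unchanged by permutations of $[k]$. For example, the probability that the first two edges are parallel is the invariant $\sum_e x_e^2$ evaluated at $p$.

**Lemma 2.3.** *Let $p$ be a finite paintbox on $[k]$.*

*(a) As functions of $p$, the probabilities $\Pr(G_n=G)$ are homogeneous invariants of degree $n$, and they span all such invariants.*

*(b) Nonisomorphic paintboxes on $[k]$ generate sequences with different distributions.*

*(c) Suppose that $n\ge k$ and that an edge-exchangeable sequence gives $G_n$ the same distribution as $p$ does. Then it is generated by a random probability vector $b$ on $\binom{[k]}2$, and $\mathbb EF(b)=F(p)$ for every invariant $F$ of degree at most $n$.*

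*Proof.* Two sequences of pairs give the same vertex allocation exactly when they differ by a permutation of $[k]$. So the allocation of $(e_1,\dots,e_n)$ has probability equal to a positive constant times $\sum_{g\in S_k}\prod_i p_{ge_i}$. This proves (a). Multiplying by powers of $\sum_e p_e=1$ shows that the distribution of $G_n$ determines the mean of every invariant of degree at most $n$. The invariant $\prod_g\|gx-p\|^2$ then gives (b).

For (c), suppose that with positive probability the paintbox of the other sequence gives positive mass to dust, or to more than $k$ regular vertices. Then with positive probability $G_k$ has more than $k$ vertices, since the first edge brings two vertices and each later edge can bring a new one. This is impossible under $p$. Hence the paintbox has the stated form, and the identity follows as above. ∎

## 3 A lower bound for the graph paintbox

An antisymmetric polynomial in $j$ variables is zero unless its degree is at least $\binom j2$. Two paintboxes that differ only by an odd permutation of $j$ weights are therefore hard to distinguish, provided that even permutations of these weights preserve the isomorphism type. We repeat this effect at every level of a tree and choose the weights so that all levels contribute equally.

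Fix integers $j\ge2$, $1\le r<j$, and $1\le d\le h$. Let $\mathcal T$ be the rooted tree of depth $h+1$ in which nodes of depth less than $h$ have $j$ children and nodes of depth $h$ have $r$ children. It has $L=rj^h$ leaves. We write nodes as words, with root $\emptyset$ and with $v1,v2,\dots$ the children of $v$.

A *swap* at a node $u$ exchanges the subtrees below two consecutive children, by $usw\leftrightarrow u(s+1)w$ for all words $w$. Swaps generate the automorphism group of the rooted tree $\mathcal T$. A swap is *high* if $u$ has depth less than $d$, and *low* otherwise.

**Definition 3.1.** A polynomial in variables $z=(z_w)$, indexed by the leaves of $\mathcal T$, is *alternating* if every high swap negates it and every low swap preserves it.

We will find a point with distinct coordinates at which all alternating polynomials of small degree vanish. Its coordinates are iterated preimages under the following polynomials. We write $f^{\circ i}$ for the $i$th iterate of $f$.

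**Lemma 3.2.** *There are an interval $I=[-M,M]$ and real polynomials $f,f_*$ of degrees $j,r$ with the following properties.*

*(a) Every point of $I$ has $j$ distinct preimages in $I$ under $f$, and $r$ distinct preimages in $I$ under $f_*$.*

*(b) The polynomial $f$ has $j-1$ distinct critical points $\gamma$, and the $d(j-1)$ numbers $f^{\circ i}(\gamma)$, $1\le i\le d$, are distinct.*

*Proof.* There is a monic polynomial $q$ of degree $j$, with simple real roots, whose critical values have distinct absolute values. This is clear for $j=2$. To raise the degree by one, consider $(1-x/R)q(x)$ as $R\to\infty$. All but one of its critical values converge to those of $q$. The remaining one has absolute value at least $|q(R/2)|/2$, which tends to infinity. Take $R$ large and rescale to make the polynomial monic.

Choose $I$ to contain the roots of $q$ in its interior, and put $f=Kq$. Property (a) holds for $f$ when $K$ is large. As a polynomial in $K$, the number $f^{\circ i}(\gamma)$ has degree $1+j+\dots+j^{i-1}$ and leading coefficient $q(\gamma)^{j^{i-1}}\neq0$. These polynomials are distinct, so (b) also holds when $K$ is large. For $f_*$, take a large multiple of a polynomial with $r$ simple roots in the interior of $I$. ∎

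**Lemma 3.3.** *There is a vector $z^*$ with distinct positive coordinates at which every alternating polynomial of degree less than $d(j-1)L/2$ vanishes.*

*Proof.* For $\lambda\in\mathbb C$, a *$\lambda$-labeling* assigns a number $z_v$ to each node as follows. The root has label $\lambda$. The children of $v$ are labeled by the roots of $f(x)=z_v$, with multiplicity and in any order. We use $f_*$ in place of $f$ when $v$ has depth $h$.

Let $P$ be alternating of degree $n<d(j-1)L/2$. We claim that there is a polynomial $Q$ such that $P(z)^2=Q(\lambda)$ for the leaf labels $z$ of every $\lambda$-labeling.

To see this, consider any polynomial in the labels at one depth that is invariant under the automorphisms of $\mathcal T$. Give the parents arbitrary labels, and label their children by the rule above. The elementary symmetric functions of each family of siblings are affine functions of the parent's label. By the fundamental theorem of symmetric polynomials, our polynomial becomes a polynomial in the parents' labels, and this polynomial is again invariant. Starting from $P^2$ and moving up to the root proves the claim.

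As $|\lambda|\to\infty$, every leaf label is $O(|\lambda|^{1/L})$. Therefore
$$\deg Q\le 2n/L<d(j-1).$$

Now let $\lambda=f^{\circ i}(\gamma)$, where $\gamma$ is a critical point and $1\le i\le d$. In a $\lambda$-labeling, some node $u$ of depth $i-1$ has label $f(\gamma)$. Since $\gamma$ is a multiple root of $f(x)=f(\gamma)$, we may give $u1$ and $u2$ the label $\gamma$ and label their subtrees identically. A high swap then fixes $z$, so $P(z)=-P(z)$ and $Q(\lambda)=0$. By Lemma 3.2(b), $Q$ has $d(j-1)$ distinct zeros. Hence $Q=0$.

Thus all such $P$ vanish at the leaf labels of a fixed $0$-labeling. These labels are real and distinct by Lemma 3.2(a). Adding a constant to every variable preserves both the degree and the alternating property, so we can shift the labels to make them positive. ∎

We next build two weighted graphs on which the values of any invariant differ by an alternating polynomial. They encode a system of equations over $\mathbb Z_2$ that passes a sign from each node of depth less than $d$ up to the root.

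Each node $v$ of depth $d$ has a variable $T_v$. Each node $v$ of depth less than $d$ has variables $Y_{v,S}$ and $X_{v,S,i}$, for $S\subseteq[j]$ with $|S|\ge2$ and $i\in S$. For these nodes we also use the alternative names
$$T_v:=Y_{v,[j]},\qquad Y_{v,\{i\}}:=T_{vi},\qquad X_{v,\{i\},i}:=T_{vi}.$$
For $\eta\in\mathbb Z_2$, the system $\Sigma_\eta$ consists of the equations
$$X_{v,S,i}+X_{v,S\setminus\{i'\},i}=0\qquad(i,i'\in S,\ i\ne i'),\tag{1}$$
$$Y_{v,S}+Y_{v,S\setminus\{i\}}+X_{v,S,i}=|\{i'\in S:i'>i\}|\qquad(i\in S,\ |S|\ge2),\tag{2}$$
$$T_v=0\qquad(v\text{ of depth }d),\tag{3}$$
$$T_\emptyset=\eta.\tag{4}$$
The system need not be consistent, since we use only the solutions of individual equations. Number the seven positions on the left sides of (1)–(4) from 1 to 7, and call them *roles*. Each variable occurs at most $j$ times in each role.

**Definition 3.4.** The weighted graph $A(z,\eta)$ is constructed as follows.

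- For each variable $U$ and each $\beta\in\mathbb Z_2$, take a *comb* $(U,\beta)$. This is a path on seven vertices with a pendant *port* attached to each, one for each role. All its edges have weight 8. Join the first path vertices of $(U,0)$ and $(U,1)$ by an edge of weight 9.
- For each equation of $\Sigma_\eta$, add a *solution vertex* for each assignment to its variables that satisfies it.
- For each equation, each variable $U$ occurring in it, say in role $\rho$, and each $\beta\in\mathbb Z_2$, add a *wire vertex*. Join it to port $\rho$ of $(U,\beta)$ with weight $\rho$. Join it with weight 10 to each solution vertex of that equation in which $U=\beta$.
- For each node $v$ of depth $d$, attach the subtree of $\mathcal T$ rooted at $v$, identifying $v$ with the unique solution vertex of $T_v=0$. The edge above a leaf $w$ has weight $11+z_w$, and the other tree edges have weight 11.

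This graph is connected. Ports and tree nodes have degree at most $j+1$, and all other vertices have degree at most 3. Its number of vertices and its total weight do not depend on $\eta$.

There are fewer than $2j^{d-1}$ nodes of depth less than $d$, each with at most $(j+1)2^j$ variables and $j^22^j$ equations. Including depth $d$ and equation (4), there are at most $4^jj^d$ variables and $2\cdot4^jj^d$ equations. A variable contributes 27 edges, an equation contributes at most 18, and the attached trees have at most $3L$ edges in total. The number of edges is therefore at most
$$63\cdot4^jj^d+3L.\tag{5}$$

**Lemma 3.5.** *If $\tau$ is a low swap, then $A(z,\eta)\cong A(\tau z,\eta)$. If $\tau$ is a high swap, then $A(z,\eta)\cong A(\tau z,\eta+1)$.*

*Proof.* A low swap acts inside one attached tree, which proves the first claim.

Let $\tau$ be the high swap of the children $s,s+1$ of $u$. It permutes the variables by replacing each node $v$ with $\tau v$ and, when $v=u$, also applying the transposition $(s\ \,s+1)$ to $S$ and $i$. This respects the alternative names, and it permutes the left sides of the equations while preserving roles. The right sides are preserved, except in the equations (2) with
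$$v=u,\qquad i\in\{s,s+1\}\subseteq S,\tag{6}$$
where they change by 1.

Now add 1 to the following variables:

- $Y_{u,S}$, for all $S\supseteq\{s,s+1\}$;
- $Y_{v,S}$ and $X_{v,S,a}$, for each strict ancestor $v$ of $u$ and all $S\ni a$, where $va$ is the child of $v$ on the path to $u$.

This also respects the alternative names, since it changes $T_v$ exactly when $v$ is $u$ or an ancestor of $u$. It preserves (1) and (3). At $u$, it changes exactly the equations (6). At a strict ancestor, the left side of (2) changes by
$$\mathbf 1(a\in S)+\mathbf 1(a\in S\setminus\{i\})+\mathbf 1(a=i)=0\pmod 2.$$
Finally, it changes (4).

The two operations together therefore carry $\Sigma_\eta$ to $\Sigma_{\eta+1}$. They induce a bijection of combs, solution vertices, and wire vertices. Extending it by $\tau$ on the attached trees gives the isomorphism. ∎

**Lemma 3.6.** *If the coordinates of $z$ are distinct and positive, then $A(z,0)\not\cong A(z,1)$.*

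*Proof.* Suppose that $\phi$ is an isomorphism. The edges of weight 8 identify the combs, and those of weight 9 pair them, so $\phi$ induces a permutation of the variables. The edges of weights $1,\dots,7$ and 10 identify the wire and solution vertices, together with the comb that each solution uses in each role. Hence this permutation preserves the ordered left sides of each type of equation.

We show that it fixes every variable. The leaf weights are distinct, so it fixes each $T_v$ of depth $d$. Suppose that it fixes $T_{v1},\dots,T_{vj}$. For each $i$, it preserves the set $\mathcal X_i=\{X_{v,S,i}:S\ni i\}$, since these are the variables linked to $T_{vi}$ by chains of equations (1). Given $i\in S$ with $|S|\ge2$, exactly one equation (2) has second variable $Y_{v,S\setminus\{i\}}$ and third variable in $\mathcal X_i$. So if $Y_{v,S\setminus\{i\}}$ is fixed, then $Y_{v,S}$ and $X_{v,S,i}$ are fixed. Induction on $|S|$ shows that all variables at $v$ are fixed, including $T_v$. Induction up the tree proves the claim.

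Thus $\phi$ sends each comb $(U,\beta)$ to $(U,\beta+\xi_U)$ for some $\xi_U\in\mathbb Z_2$. Distinct equations have distinct ordered left sides, and $\phi$ sends solutions to solutions. It follows that $\xi$ satisfies (1)–(3) with all right sides replaced by zero. The same inductions now give $\xi=0$. But (4) requires $\xi_{T_\emptyset}=1$, a contradiction. ∎

**Theorem 3.7.** *Let $j\ge2$ and $m\ge2^{16j}$ be integers. There are two nonisomorphic finite paintboxes, each with connected support, at most $m$ cells, and degree at most $j+1$, that give $G_n$ the same distribution for every*
$$n\le\frac{j}{1600\log j}\,m\log m.$$
*In particular, their identification numbers exceed this bound.*

*Proof.* Choose $h$ with $j^h\le m/100<j^{h+1}$, and put $r=\lfloor m/(100j^h)\rfloor$. Then $m/200<L\le m/100$. Put $d=h-\lceil 2j/\log j\rceil$. We have
$$d>\frac{\log m-7-2j-2\log j}{\log j}\ge\frac{\log m-8j}{\log j}\ge\frac{\log m}{2\log j}.$$
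Also $4^jj^d\le j^h\le L$, so (5) is at most $66L\le m$.

Divide $A(z^*,0)$ and $A(z^*,1)$ by their common total weight. The resulting paintboxes are nonisomorphic by Lemma 3.6. For a homogeneous invariant $F$ of degree $n$, the polynomial
$$P(z)=F(A(z,0))-F(A(z,1))$$
has degree at most $n$ and is alternating by Lemma 3.5. By Lemma 3.3, it vanishes at $z^*$ when $n<d(j-1)L/2$. Moreover,
$$\frac{d(j-1)L}{2}>\frac12\cdot\frac{\log m}{2\log j}\cdot\frac j2\cdot\frac m{200}=\frac{j\,m\log m}{1600\log j}.$$
Lemma 2.3(a) and (b) complete the proof. ∎

## 4 A matching upper bound for small degree

We now show that the construction is optimal up to a constant factor. The main step is to find a polynomial of small degree that singles out one weighting of the support from its images under automorphisms. We build it as a product. Each factor either halves a number of remaining orbits or breaks a symmetry, and the following quantity limits how often the second can happen.

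**Definition 4.1.** Let a finite group $H$ act on a set containing $e$. The *orbit chain length* $\ell(H,e)$ is the largest $s$ for which there are subgroups $H=H_0\ge H_1\ge\dots\ge H_s$ with $H_0e\supsetneq H_1e\supsetneq\dots\supsetneq H_se$.

Passing to a subgroup cannot increase $\ell(H,e)$, and it decreases it if the orbit of $e$ shrinks.

**Lemma 4.2.** *Let $H$ act on a set $E$ of size $m$, and let $a\in\mathbb R^E$. Let $\mathcal S$ be a nonempty set of rearrangements of $a$ that is a union of $t$ orbits of $H$. Then some polynomial of degree at most*
$$2m\log t+2\sum_{e\in E}\ell(H,e)$$
*is nonzero at exactly one point of $\mathcal S$.*

*Proof.* We use induction on $|\mathcal S|$. If $|\mathcal S|=1$, take a constant. Otherwise, choose an $H$-orbit $O\subseteq E$ on which the points of $\mathcal S$ do not all agree. Let $R=\{x_e:x\in\mathcal S,\ e\in O\}$ and $r=|R|\ge2$.

Call $c\in R$ *rare* if it occurs at most $2m/r$ times in $a$. More than $r/2$ of the values in $R$ are rare. For $c\in R$, let $I_c$ be the polynomial of degree $r-1$ that equals 1 at $c$ and 0 on the rest of $R$. On $\mathcal S$, the polynomial
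$$\nu_c(x)=\sum_{e\in O}I_c(x_e)$$
counts the occurrences of $c$ in $O$. It is constant on each $H$-orbit.

Suppose first that $\nu_c$ is nonconstant on $\mathcal S$ for some rare $c$. One of its values, say $\nu$, is attained on at most $t/2$ orbits. Take the product of $\nu_c(x)-\nu'$ over the integers $\nu'\ne\nu$ in $[0,2m/r]$. This has degree at most $2m$, and on $\mathcal S$ it is nonzero exactly on those orbits. Multiply it by the polynomial that induction provides for their union.

Suppose instead that $\nu_c$ is constant on $\mathcal S$ for every rare $c$. These constants are positive and sum to at most $|O|$. So some rare $c$ has
$$1\le\nu_c<2|O|/r\le|O|.$$
Choose $y\in\mathcal S$ and put $B=\{e\in O:y_e=c\}$, a nonempty proper subset of $O$. The polynomial $\prod_{e\in B}I_c(x_e)$ has degree at most $2|O|$. On $\mathcal S$, it is nonzero exactly on
$$\mathcal S'=\{x\in\mathcal S:\{e\in O:x_e=c\}=B\}.$$
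Since $H$ is transitive on $O$, we have $\mathcal S'\ne\mathcal S$.

Let $H'$ be the setwise stabilizer of $B$ in $H$. It preserves $\mathcal S'$, and any element of $H$ that carries one point of $\mathcal S'$ to another lies in $H'$. So $\mathcal S'$ is a union of at most $t$ orbits of $H'$. The orbit of every $e\in O$ has shrunk, which gives
$$\sum_e\ell(H',e)\le\sum_e\ell(H,e)-|O|.$$
Multiplying by the polynomial that induction provides for $\mathcal S'$ and $H'$ completes the proof. ∎

To bound the orbit chain length, let $\widehat\Gamma_\Delta$ be the class of finite groups whose composition factors are all isomorphic to subgroups of $S_\Delta$. We use three known results.

1. The class $\widehat\Gamma_\Delta$ is closed under subgroups and quotients. It contains the stabilizer of a vertex in the automorphism group of any finite connected graph of maximum degree at most $\Delta$ [13].
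2. There is an absolute constant $c_0$ such that every primitive group $H\in\widehat\Gamma_\Delta$ on $t$ points satisfies one of two alternatives [14, Section 3]. Either $|H|\le t^{c_0\log\Delta}$, or $H$ has a normal subgroup $J$ of index at most $t^{1+\log\Delta}$ with the following structure. There is a chain of $J$-invariant partitions, refining from one block down to singletons, in which the stabilizer in $J$ of each block acts on its sub-blocks at the next level as the alternating group $A_s$ acts on $i$-element subsets. Here $s$ and $i$ are fixed, with $5\le s\le\Delta$ and $1\le i\le s/2$. This result relies on the classification of finite simple groups.
3. Every strictly decreasing chain of subgroups of $S_s$ has length less than $2s$ [15].

**Lemma 4.3.** *There is an absolute constant $C_1$ such that, for $\Delta\ge3$ and every action of a group $H\in\widehat\Gamma_\Delta$,*
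$$\ell(H,e)\le C_1\frac{\Delta}{\log\Delta}\log|He|.$$

*Proof.* We may replace $H$ by the group that it induces on $He$. Let $B\ni e$ be a block of an $H$-invariant partition. For each $K\le H$, we have $|Ke|=[K:K_B]\,|K_Be|$, where $K_B$ is the setwise stabilizer. If $|Ke|$ decreases along a subgroup chain, then one of these two factors decreases. Hence
$$\ell(H,e)\le\ell(H,B)+\ell(H_B,e),\tag{7}$$
where the first term refers to the action on blocks. The sizes of the two actions multiply to $|He|$. By induction and result 1, it is enough to treat a primitive group $H$ on $t$ points.

In the first alternative of result 2, we have $\ell(H,e)\le\log|H|\le c_0\log\Delta\log t$.

In the second alternative, every $K\le H$ satisfies
$$|Ke|=|(K\cap J)e|\,\frac{|KJ|}{|K_eJ|}.$$
The denominator cannot increase along a subgroup chain. So whenever $|Ke|$ decreases, either $|(K\cap J)e|$ or $|KJ|$ decreases. This gives
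$$\ell(H,e)\le\ell(J,e)+\log[H:J].$$
If the chain of partitions has $u$ steps, then $t=\binom si^u\ge s^u$. By (7) and result 3,
$$\ell(J,e)\le2su\le\frac{2s}{\log s}\log t\le\frac{2\Delta}{\log\Delta}\log t.$$
Since $1+\log\Delta=O(\Delta/\log\Delta)$, the bound holds in both alternatives. ∎

It remains to pass from interpolation to identification. We use sums of squares, at the cost of doubling the degree. Blum-Smith and Derksen [16] prove a related doubling bound for generic orbits. We write $\sigma_i$ for the $i$th elementary symmetric polynomial.

**Theorem 4.4.** *There is an absolute constant $C$ such that, for every $\Delta\ge3$, every finite paintbox $p$ with $m$ cells and degree at most $\Delta$ satisfies*
$$N(p)\le C\frac{\Delta}{\log\Delta}\,m\log(2m).$$

*Proof.* Discard isolated vertices, so that $p$ is a paintbox on $[k]$ with $k\le2m$. Let $E$ be its set of cells. We first construct a nonnegative polynomial $Q$ on $\mathbb R^E$ that vanishes exactly at the weightings isomorphic to $p$.

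Consider one component of the support, with $m_0$ edges, weights $a$, and unweighted automorphism group $\Gamma$. A vertex stabilizer $H\le\Gamma$ belongs to $\widehat\Gamma_\Delta$ and has index at most $m_0+1$. By Lemmas 4.2 and 4.3, there is a polynomial of degree
$$D=O\!\left(\frac{\Delta}{\log\Delta}\,m_0\log(2m_0)\right)$$
that is nonzero at exactly one point of $\Gamma a$. Translating by $\Gamma$ and rescaling gives, for each $y\in\Gamma a$, a polynomial $F_y$ of degree $D$ that equals 1 at $y$ and 0 on the rest of $\Gamma a$. Then
$$Q_a(x)=\Big(1-\sum_{y\in\Gamma a}F_y(x)\Big)^2+\sum_{y\in\Gamma a}F_y(x)^2\|x-y\|^2$$
has degree at most $2D+2$, and its real zero set is exactly $\Gamma a$.

Group the components into classes by unweighted isomorphism type. For a class of $t$ components, identify each with one fixed graph, and write $x^1,\dots,x^t$ for the corresponding restrictions of $x\in\mathbb R^E$. Suppose that the weighted type $a$ occurs $t_a\ge1$ times in this class under $p$. The nonnegative polynomial
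$$\sigma_{t-t_a+1}\big(Q_a(x^1),\dots,Q_a(x^t)\big)$$
vanishes exactly when at least $t_a$ of the $x^i$ have type $a$. Let $Q$ be the sum of these polynomials over all classes and types. Within each class $\sum_at_a=t$, so $Q$ has the required zero set. Since $tm_0\le m$, we have
$$\deg Q=O\!\left(\frac{\Delta}{\log\Delta}\,m\log(2m)\right).$$

Now suppose that an edge-exchangeable sequence agrees with $p$ on $G_n$, where $n=\max(2m,\,m+\deg Q)$. Let $b$ be as in Lemma 2.3(c). The invariant $\sigma_{m+1}$ in all the variables $x_e$ vanishes at $p$, so $b$ almost surely has at most $m$ cells. Put $\mu(x)=\prod_{e\in E}x_e$, and consider the invariants
$$F_0(x)=\sum_{g\in S_k}\mu(gx),\qquad F_1(x)=\sum_{g\in S_k}\mu(gx)\,Q\big((gx)|_E\big).$$
Both have degree at most $n$ and are nonnegative on probability vectors. Since $F_1(p)=0$, we have $F_1(b)=0$ almost surely.

On the event $F_0(b)>0$, some $gb$ has cell set exactly $E$. Then $Q((gb)|_E)=0$, so $b\cong p$. Therefore
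$$F_0(p)=\mathbb EF_0(b)=F_0(p)\Pr(b\cong p).$$
As $F_0(p)>0$, we conclude that $b\cong p$ almost surely. ∎

**Corollary 4.5.** *Let $N(m,\Delta)$ be the maximum of $N(p)$ over finite paintboxes with at most $m$ cells and degree at most $\Delta$. Uniformly over integers $3\le\Delta\le\log m$,*
$$N(m,\Delta)=\Theta\!\left(\frac{\Delta}{\log\Delta}\,m\log m\right).$$

*Proof.* The upper bound is Theorem 4.4. For $m\ge2^{32}$, apply Theorem 3.7 with $j=\min(\Delta-1,\lfloor\frac1{16}\log m\rfloor)$, which satisfies $\max(2,\Delta/32)\le j\le\Delta$. The finitely many remaining cases affect only the constant. ∎

Note that three is the smallest degree at which the growth is superlinear. If the degree is at most two, each component is a path or a cycle, so $|\Gamma a|\le2m_0$. A product of affine functions then gives $D\le2m_0-1$, and the proof of Theorem 4.4 yields $N(p)\le5m$.

## 5 Frequency models and probability functions

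In a *graph frequency model*, the pair $\{i,j\}$ has probability proportional to $w_iw_j$. These are the models that Cai, Campbell, and Broderick [4] relate to exchangeable vertex probability functions. With $k$ positive weights, such a model is a finite paintbox with $\binom k2$ cells. Its probabilities are symmetric functions of the weights, and this makes it much easier to identify than the paintboxes of Section 3.

**Theorem 5.1.** *A frequency model $p$ with $k\ge6$ positive weights has $N(p)\le k$. Equality holds if the weights are distinct.*

*Proof.* Scale the weights so that $\sigma_2(w)=1$ and $p_{ij}=w_iw_j$. A monomial in $w$ of degree $2n$, with all exponents at most $n$, is a product of $n$ factors $w_iw_j$ with $i\ne j$. Indeed, we can sort its $2n$ factors by index and pair position $l$ with position $l+n$. By averaging over $S_k$, any product of at most $n$ elementary symmetric functions of $w$, with total degree $2n$, is an invariant of degree $n$ evaluated at $(w_iw_j)$.

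Suppose that an edge-exchangeable sequence agrees with $p$ on $G_k$, and let $b$ be as in Lemma 2.3(c). Let $F(x)$ be the sum of $x_ex_{e'}$ over disjoint pairs $e,e'$. The nonnegative invariants
$$(F(x)-F(p))^2\qquad\text{and}\qquad\sum_{i,j,s,t\text{ distinct}}(x_{ij}x_{st}-x_{is}x_{jt})^2$$
have degree 4 and vanish at $p$, so they vanish at $b$ almost surely. After relabeling, the first gives $b_{12}b_{34}>0$. The second then shows that $b_{13}$ and $b_{23}$ are positive.

Put $u_1=(b_{12}b_{13}/b_{23})^{1/2}$ and $u_i=b_{1i}/u_1$ for $i>1$, so that $b_{23}=u_2u_3$. The relations $b_{2i}b_{13}=b_{1i}b_{23}$ for $i\ge4$ and $b_{ij}b_{12}=b_{1i}b_{2j}$ for distinct $i,j\ge3$ show that $b_{ij}=u_iu_j$ for all pairs.

Write $\alpha_i=\sigma_i(w)>0$, and consider the following functions of $u$:
$$(\sigma_3^2-\alpha_3^2)^2,\qquad(\sigma_1\sigma_3-\alpha_1\alpha_3)^2,$$
$$(\sigma_i-\alpha_i)^2\quad(2\le i\le k\text{ even}),\qquad(\alpha_3\sigma_i-\alpha_i\sigma_3)^2\quad(5\le i\le k\text{ odd}).$$
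Each is an invariant of degree at most $k$ evaluated at $b$. Each is nonnegative and vanishes when $u=w$, so each vanishes almost surely. Since $u\ge0$, it follows that $\sigma_i(u)=\alpha_i$ for all $i$. Hence $u$ is a permutation of $w$, and $N(p)\le k$.

If the weights are distinct, then for small $\varepsilon>0$ there are positive vectors $w^\pm$ with $\sigma_i(w^\pm)=\alpha_i$ for $i<k$ and $\sigma_k(w^\pm)=\alpha_k\pm\varepsilon$. The probabilities for $G_{k-1}$ are symmetric polynomials of degree $2k-2$ in the weights, so they are affine in $\sigma_k$. The equal mixture of the models $w^+$ and $w^-$ therefore agrees with $p$ on $G_{k-1}$. It differs from $p$ on $G_k$, because it gives $\sigma_k^2$ the mean $\alpha_k^2+\varepsilon^2$. ∎

## 6 Conclusions and future directions

We have shown that a finite graph paintbox, unlike a finite Kingman paintbox, need not be determined by a number of draws proportional to its number of cells. For degree $3\le\Delta\le\log m$, we found the worst-case number up to an absolute constant factor.

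Our bounds do not match for larger degrees. With no restriction on the degree, they place the worst case between order $m\log^2m/\log\log m$ and order $m^2$. The construction stops at logarithmic degree because equations (1) and (2) use all subsets of $[j]$ to record the sign of a permutation. Whether a graph of size subexponential in $j$ can do the same is a natural next question. It would also be useful to know how many edges are needed when both the distribution of $G_n$ and the paintbox are specified only approximately.

## References

[1] Diana Cai, Trevor Campbell, and Tamara Broderick. Edge-exchangeable graphs and sparsity. In *Advances in Neural Information Processing Systems*, 2016.

[2] Harry Crane and Walter Dempsey. Edge exchangeable models for interaction networks. *Journal of the American Statistical Association*, 113(523):1311–1326, 2018.

[3] Svante Janson. On edge exchangeable random graphs. *Journal of Statistical Physics*, 173:448–484, 2018.

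[4] Diana Cai, Trevor Campbell, and Tamara Broderick. Paintboxes and probability functions for edge-exchangeable graphs. NIPS workshop paper, 2016.

[5] Trevor Campbell, Diana Cai, and Tamara Broderick. Exchangeable trait allocations. *Electronic Journal of Statistics*, 12(2):2290–2322, 2018.

[6] John F. C. Kingman. The representation of partition structures. *Journal of the London Mathematical Society*, 18(2):374–380, 1978.

[7] László Lovász and Balázs Szegedy. Finitely forcible graphons. *Journal of Combinatorial Theory, Series B*, 101(5):269–301, 2011.

[8] Nicolas M. Thiéry. Algebraic invariants of graphs; a study based on computer exploration. *SIGSAM Bulletin*, 34(3):9–20, 2000.

[9] Manfred Göbel. Computing bases for rings of permutation-invariant polynomials. *Journal of Symbolic Computation*, 19(4):285–291, 1995.

[10] Snir Hordan, Harm Derksen, Mircea Petrache, and Nadav Dym. Degree bounds for separating polynomial and neural invariants for point clouds. *ArXiv e-print 2610.26612*, 2026.

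[11] Jin-Yi Cai, Martin Fürer, and Neil Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12(4):389–410, 1992.

[12] Wayne Aitken, Farshid Hajir, and Christian Maire. Finitely ramified iterated extensions. *International Mathematics Research Notices*, 2005(14):855–880, 2005.

[13] Eugene M. Luks. Isomorphism of graphs of bounded valence can be tested in polynomial time. *Journal of Computer and System Sciences*, 25(1):42–65, 1982.

[14] Martin Grohe, Daniel Neuen, and Pascal Schweitzer. A faster isomorphism test for graphs of small degree. In *IEEE Symposium on Foundations of Computer Science*, 2018. Full version: *ArXiv e-print 1802.04659*.

[15] László Babai. On the length of subgroup chains in the symmetric group. *Communications in Algebra*, 14(9):1729–1736, 1986.

[16] Ben Blum-Smith and Harm Derksen. Generic orbits, normal bases, and generation degree for fields of rational invariants. *ArXiv e-print 2506.05650*, 2025.
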